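# WHAT NOISE ATTENUATION COMPUTES FOR NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The inexact proximal bundle method of Hare, Sagastizábal and Solodov uses the cuts of a nonconvex function without modification. Its only response to negative linearization errors is to increase the prox-parameter. We ask whether this suffices to find critical points of a locally Lipschitz function on a convex compact set. We assume that serious steps reset the prox-parameter to at most $\bar t$ and discard cuts from farther than $O(\bar t)$, and that null steps keep the newest and the aggregate cuts. As $\bar t$, the error in function values and the stopping tolerance tend to zero, the outputs approach the set of points $x$ with criticality residual at most $4\bar\varepsilon+3\omega(x)$. Here $\bar\varepsilon$ bounds the subgradient error, and $\omega$ is a one-sided defect that vanishes for semismooth functions. This yields a convergent bundle method for semismooth functions without line search, down-shifting or convexification. For definable functions and any fixed residual above $4\bar\varepsilon$, the Goldstein radius is linear in $\bar t$ and the value error. In contrast, the method can fail on a regular function for every small $\bar t$, even with an exact oracle.

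**Keywords:** Nonconvex optimization, bundle methods, inexact oracles, noise attenuation, semismooth functions, o-minimal structures.

**AMS subject classification:** Primary, 90C26, 49J52; Secondary, 65K10, 03C64.

## 1. INTRODUCTION

We consider the problem

$$\min\{f(x):x\in C\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and known through an inexact oracle, and $C$ is nonempty, convex and compact.

A cut of a nonconvex function may pass above the function value at the algorithmic center. Bundle methods normally repair such a cut by shifting it down or tilting it. The manuscript [HSS12] treats the excess as noise instead, and applies the device that Kiwiel introduced for inexact convex oracles [Kiw06]; see also [OSL14]. This *noise attenuation* multiplies the prox-parameter by ten, so it lengthens the step just when the model has proved unreliable. Can it nevertheless deal with nonconvexity, and for which functions?

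In [HSS12] a convex combination of oracle subgradients, plus a normal vector, is shown to tend to zero. This indicates criticality only if those subgradients come from near the center. Section 6.4 of that work argues that pruning the bundle drives their distance to zero, for any regular $f$. However, the small combination is computed before the pruning, and aggregate cuts retain information from discarded points. Example 6.1 shows that the conclusion fails for a cubic polynomial.

We prove that the relevant hypothesis is a one-sided form of semismoothness. Under the reset and bundle conditions of Section 2, the results are as follows.

- Noise attenuation cannot carry the trial points across a range of scales on which cuts overshoot little, unless it first produces a local criticality certificate (Theorem 3.3).
- For semismooth $f$, the outputs approach the $4\bar\varepsilon$-critical set as the reset parameter, the value error and the tolerance vanish, at arbitrary relative rates (Theorem 4.2). With an exact oracle and vanishing parameters, all accumulation points are Clarke critical (Theorem 4.3).
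- For definable $f$, the overshoot satisfies an integral bound uniformly in the center. This gives quantitative estimates (Section 5).
- Regularity cannot replace semismoothness, however small the parameters are (Theorem 6.3).

For exact oracles, semismooth functions have long been handled by bundle methods with a special line search [Mif82, Kiw85]. A line search also underlies the complexity analysis of [KL24]. The analyses without line search that we know require more structure, such as lower-$\mathscr C^1$, upper-$\mathscr C^1$ or approximately convex objectives, or bounded convexification parameters [Nol13, Dao15, HSS16, HU19]. Of these, [Nol13, HSS16, HU19] allow inexact oracles. Our result covers all semismooth functions, including arbitrary differences of finite convex functions and all locally Lipschitz definable functions. The gain lies in the function class, and we do not claim better constants on the classes treated before. Bounded errors have also been studied for gradient sampling [BCZ26] and for the subgradient method [BLMP24].

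The rest of this section fixes notation and defines the overshoot. Section 2 states the algorithm, and Section 3 analyzes noise attenuation. Convergence is proved in Section 4 and quantified in Section 5. Section 6 contains the counterexamples.

### 1.1. General notation and assumptions

We write $B_r(x)$ for a closed ball, $\partial f$ for the Clarke subdifferential, and $N_C$ for the normal cone. At $x^j\in C$ the oracle returns $(f^j,g^j)$ with

$$|f^j-f(x^j)|\le\bar\sigma,\qquad g^j\in\partial f(x^j)+B_{\bar\varepsilon}(0).$$

Fix $L>0$ such that $|g|+\bar\varepsilon\le L$ whenever $y\in C$ and $g\in\partial f(y)$. Then $f$ is $L$-Lipschitz on $C$, and $|g^j|\le L$.

For $x\in C$ and $\Delta\ge0$, the *Goldstein residual* is

$$\Theta_\Delta(x):=\inf\big\{|G+b| : G\in\operatorname{conv}\partial f(C\cap B_\Delta(x)),\ b\in N_C(z),\ z\in C\cap B_\Delta(x)\big\}.$$

Thus $\Theta_0(x)=\operatorname{dist}(0,\partial f(x)+N_C(x))$. We call $x$ *$\varepsilon$-critical* if $\Theta_0(x)\le\varepsilon$, and *critical* if $\Theta_0(x)=0$.

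The function $(x,\Delta)\mapsto\Theta_\Delta(x)$ is lower semicontinuous. To see this, write $G$ as a combination of $n+1$ subgradients, pass to convergent subsequences, and use the closed graphs of $\partial f$ and $N_C$.

### 1.2. Overshoot and semismoothness

**Definition 1.1 (Overshoot and defect).** *For $x\in C$ and $r>0$, let*

$$e(x,r):=\max\{f(y)+\langle g,x-y\rangle-f(x) : y\in C\cap B_r(x),\ g\in\partial f(y)\},$$

$$\omega(x):=\limsup_{r\downarrow0}\ e(x,r)/r.$$

The overshoot $e(x,r)$ is nondecreasing in $r$ and lies in $[0,2Lr]$. For $x,\bar x\in C$, the definition gives

$$e(x,r)\le e(\bar x,r+\tau)+2L\tau\qquad\text{if }|x-\bar x|\le\tau.\tag{2}$$

If $f$ is semismooth at $x$ in the sense of [Mif77], then $f(y)-f(x)-\langle g,y-x\rangle=o(|y-x|)$ for $g\in\partial f(y)$ [QS93]. Hence $\omega(x)=0$. The convergence of $e(x,r)/r$ need not be uniform in $x$, as $f=-|\cdot|$ shows.

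## 2. BUNDLE INGREDIENTS AND THE ALGORITHM

### 2.1. Models

The *cut* generated at $x^j$ is $\ell^j(y):=f^j+\langle g^j,y-x^j\rangle$. Iteration $k$ has a center $\hat x^k$ with oracle value $\hat f^k$, a prox-parameter $t^k$, and a model $\mathscr M^k$. The model is the maximum of finitely many convex combinations of cuts. The trial point is

$$x^{k+1}:=\arg\min_{y\in C}\Big\{\mathscr M^k(y)+\frac{|y-\hat x^k|^2}{2t^k}\Big\}.\tag{3}$$

There are $G^k\in\partial\mathscr M^k(x^{k+1})$ and $b^k\in N_C(x^{k+1})$ with $x^{k+1}=\hat x^k-t^k(G^k+b^k)$. The *aggregate cut*

$$\mathtt M^k(y):=\mathscr M^k(x^{k+1})+\langle G^k,y-x^{k+1}\rangle$$

is a convex combination of the cuts used in $\mathscr M^k$. Since $x^{k+1}$ is the projection of $\hat x^k-t^kG^k$ onto $C$,

$$|x^{k+1}-\hat x^k|\le t^kL.\tag{4}$$

The criticality measure, predicted decrease and aggregate error of [HSS12] are

$$V^k:=|G^k+b^k|,\qquad\delta^k:=\hat f^k-\mathscr M^k(x^{k+1}),\qquad E^k:=\delta^k-t^k(V^k)^2.$$

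We also use

$$\varphi^k:=\tfrac12(\delta^k+E^k)=\delta^k-\tfrac12t^k(V^k)^2=E^k+\tfrac12t^k(V^k)^2.\tag{5}$$

The optimal value in (3) is $\hat f^k-\varphi^k$. Because $\langle b^k,y-x^{k+1}\rangle\le0$ on $C$,

$$\mathscr M^k(y)\ge\mathtt M^k(y)\ge\hat f^k-E^k+\langle G^k+b^k,y-\hat x^k\rangle\qquad(y\in C).\tag{6}$$

Suppose all cuts used in $\mathscr M^k$ were generated in $B_s(\hat x^k)$. Then (6), evaluated at $\hat x^k$, yields

$$-E^k\le e(\hat x^k,s)+2\bar\sigma+\bar\varepsilon s.\tag{7}$$

### 2.2. The algorithm

**Step 0 (initialization).** Choose $m\in(0,1)$, $0<t_{\min}\le\bar t$, $\varepsilon_V\ge0$, $x^1\in C$ and $t^1\in[t_{\min},\bar t]$. Set $\hat x^1=x^1$, $\hat f^1=f^1$ and $\mathscr M^1=\ell^1$.

**Step 1 (trial point).** Solve (3).

**Step 2 (stopping test).** If $V^k<\varepsilon_V$, return $\hat x^k$.

**Step 3 (noise attenuation).** If $\varphi^k<0$, keep the center and the model, set $t^{k+1}=10t^k$, and begin the next iteration.

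**Step 4 (descent test).** Call the oracle at $x^{k+1}$.

- If $f^{k+1}\le\hat f^k-m\delta^k$, the step is *serious*. Move the center to $x^{k+1}$ and choose $t^{k+1}\in[t_{\min},\bar t]$.
- Otherwise the step is *null*, and the center is kept. Set $t^{k+1}=t^k$ if attenuation has occurred at this center. If it has not, choose $t^{k+1}\in[t_{\min},t^k]$.

**Step 5 (bundle update).** Choose $\mathscr M^{k+1}$ subject to the following conditions, and begin the next iteration.

- **(M1)** Every cut used, directly or within a convex combination, was generated either after the latest serious step (after initialization, if there has been none) or within distance $\bar tL$ of the current center.
- **(M2)** After a null step, $\mathscr M^{k+1}\ge\max\{\ell^{k+1},\mathtt M^k\}$ on $C$.

This is the method of [HSS12, Section 5] with its free choices restricted by $\bar t$ and (M1). We also test for termination before attenuation, and $\varepsilon_V=0$ disables the test. Condition (M2) is the usual requirement [HSS12, (25)–(26)], imposed here at every null step. Keeping only the newest cut at serious steps ensures (M1), so the constants $L,\bar\sigma,\bar\varepsilon$ need not be known.

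## 3. ANALYSIS OF NOISE ATTENUATION

**Lemma 3.1 (Change of the optimal value).**

(i) *After an attenuation step, $\varphi^{k+1}<-9E^k$.*

(ii) *After a null step, $\varphi^{k+1}\le\varphi^k-|x^{k+2}-x^{k+1}|^2/(2t^k)$.*

*Proof.* In both cases $\mathscr M^{k+1}$ dominates the right side of (6) on $C$.

For (i), add $|y-\hat x^k|^2/(20t^k)$ to that affine function and minimize over $\mathbb R^n$. This gives $\varphi^{k+1}\le E^k+5t^k(V^k)^2$. Moreover, $\varphi^k<0$ means that $t^k(V^k)^2<-2E^k$.

For (ii), use $t^{k+1}\le t^k$ and complete the square. For $y\in C$,

$$\mathscr M^{k+1}(y)+\frac{|y-\hat x^k|^2}{2t^{k+1}}\ge\hat f^k-\varphi^k+\frac{|y-x^{k+1}|^2}{2t^k}.$$

Now take $y=x^{k+2}$. □

The next fact is due to [HSS12, Theorems 6.1, 6.2 and 6.4]. We include a proof because we do not assume regularity.

**Proposition 3.2 (The measure vanishes).** *If the method makes infinitely many serious steps, then $V^k\to0$ along them. If it runs forever with a last center, then $\liminf V^k=0$. In particular, it stops whenever $\varepsilon_V>0$.*

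*Proof.* At serious and null steps, $\varphi^k\ge0$, so $\delta^k\ge t_{\min}(V^k)^2/2$. Since $\hat f^k$ is bounded below, the first assertion follows.

If attenuation occurs infinitely often at the last center, then $t^k\to\infty$ and $V^k\le\operatorname{diam}(C)/t^k\to0$.

Otherwise all late steps are null, and Lemma 3.1(ii) gives $x^{k+2}-x^{k+1}\to0$. By (M2) and the failure of the descent test,

$$\delta^{k+1}\le\hat f^k-\ell^{k+1}(x^{k+2})\le m\delta^k+L|x^{k+2}-x^{k+1}|.$$

Hence $\delta^k\to0$, and so $V^k\to0$. □

A small $V^k$ may be due to distant cuts. Indeed, longer steps can produce larger overshoots, which trigger further attenuation and still longer steps. Our main estimate controls this feedback.

**Theorem 3.3 (Locality).** *Let $\hat x$ be a center. Suppose that $r\ge\bar tL$ and $w>0$ satisfy*

$$e(\hat x,s)+2\bar\sigma+\bar\varepsilon s\le ws\qquad\text{for all }s\in[r,10^4r].\tag{8}$$

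*If $V^k\le3w$ at some iteration with center $\hat x$, then $\Theta_{10^4r}(\hat x)\le3w+\bar\varepsilon$.*

*Proof.* Consider the iterations from the moment $\hat x$ becomes the center up to the first one, $\bar k$, with $V^{\bar k}\le3w$. Let $R^k$ be the maximum of $r$ and the distances $|x^{j+1}-\hat x|$ over these iterations $j\le k$. We claim that

$$R^{\bar k}\le10^4r.\tag{9}$$

Given (9) and (M1), the vector $G^{\bar k}$ is a convex combination of oracle subgradients from $C\cap B_{10^4r}(\hat x)$, and $b^{\bar k}$ is normal to $C$ at a point of that set. Replacing each oracle subgradient by a true one within distance $\bar\varepsilon$ then proves the theorem.

Suppose (9) fails, and let $k^*\le\bar k$ be the first iteration with $R^{k^*}>10^4r$. For $k\le k^*$, the cuts in $\mathscr M^k$ were generated within distance $\min\{R^k,10^4r\}$ of $\hat x$. By (7) and (8),

$$-E^k\le wR^k\qquad(k\le k^*).\tag{10}$$

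Split the iterations up to $k^*$ into stages $0,\dots,q$. Each attenuation step before $k^*$ ends a stage, and $k^*$ ends stage $q$. Let $R_i$ and $t_i$ be the values of $R^k$ and $t^k$ at the last iteration of stage $i$, and put

$$v_i:=R_i/(wt_i).$$

By (4) we have $R_0=r$, so $q\ge1$. Throughout stage $i\ge1$, the prox-parameter equals $t_i=10t_{i-1}$.

Stage $i<q$ ends with an attenuation step at which $V^k>3w$. Thus $9w^2t_i<-2E^k\le2wR_i$, that is,

$$v_i>4.5\qquad(i<q).\tag{11}$$

Within a stage, every iteration but the last is a null step. Lemma 3.1 and (10) therefore give $\varphi^k\le9wR_{i-1}$ throughout stage $i\ge1$. By (5) and (10), every trial point of that stage satisfies

$$|x^{k+1}-\hat x|^2=2t_i(\varphi^k-E^k)\le2t_iw(9R_{i-1}+R_i).\tag{12}$$

If $R_i=R_{i-1}$, then $v_i=v_{i-1}/10$. Otherwise $R_i$ is attained in stage $i$, and (12) gives $v_i^2\le1.8v_{i-1}+2v_i$. In both cases,

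$$v_{i-1}\le20\quad\Longrightarrow\quad v_i\le1+\sqrt{1+1.8v_{i-1}}.$$

Let $a\ge1$ be the first stage with $R_a>r$. Then (12) gives $R_a^2\le20t_awR_a$. As long as the stages exist, we obtain successively

$$v_a\le20,\qquad v_{a+1}<7.1,\qquad v_{a+2}<4.8,\qquad v_{a+3}<4.2.$$

By (11), it follows that $q\le a+3$. Applying (11) to stage $a-1$ gives $wt_{a-1}<r/4.5$. Therefore

$$R_q=v_q\,10^{q-a+1}\,wt_{a-1}<\frac{4.2\cdot10^4}{4.5}\,r<10^4r,$$

which contradicts the choice of $k^*$. □

Hypothesis (8) does not restrict the ratio $e(\hat x,s)/s$ at scales far below $r$. Attenuation passes through those scales, and this is why pointwise semismoothness will suffice.

**Remark 3.4 (Restarts).** Section 6.4 of [HSS12] also restarts the bundle after attenuation, which violates (M2). Without (M2), Theorem 3.3 remains true with $3w$ replaced by $\sqrt{2wL}$. Indeed, by (4), all relevant points lie within $\max\{r,t^kL\}$ of $\hat x$. An attenuation step with $r\le t^kL\le10r$ would give $(V^k)^2<2wL$, by (7) and (8). So $t^kL\le10r$ up to and including the first iteration with $V^k\le\sqrt{2wL}$.

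## 4. ASYMPTOTIC CONVERGENCE ANALYSIS

Define

$$Z:=\{x\in C:\Theta_0(x)\le4\bar\varepsilon+3\omega(x)\}.$$

This set contains the minimizers of (1). For semismooth $f$, it is the set of $4\bar\varepsilon$-critical points.

**Lemma 4.1 (A common range of scales).** *Let $\bar x\in C$ and $\varepsilon\ge0$ satisfy $\Theta_0(\bar x)>4\varepsilon+3\omega(\bar x)$. There are $w,r,\tau>0$ such that every $x\in C\cap B_\tau(\bar x)$ satisfies*

$$\Theta_{10^4r}(x)>3w+\varepsilon\qquad\text{and}\qquad e(x,s)+2\tau+\varepsilon s\le ws\quad\text{for }s\in[r,10^4r].$$

*Proof.* Choose $w'$ and $w$ with $\omega(\bar x)<w'<w-\varepsilon$ and $3w+\varepsilon<\Theta_0(\bar x)$. For small $\Delta>0$, we have $\Theta_\Delta(\bar x)>3w+\varepsilon$ by lower semicontinuity, and $e(\bar x,s)\le w's$ for all $s\le\Delta$.

Put $r=\Delta/(2\cdot10^4)$ and take $\tau\le\Delta/2$. Then $B_{10^4r}(x)\subset B_\Delta(\bar x)$, which gives the first inequality. By (2), $e(x,s)\le w'(s+\tau)+2L\tau$ for $s\le10^4r$. The second inequality follows once $(w'+2L+2)\tau\le(w-\varepsilon-w')r$. □

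Take $\varepsilon=\bar\varepsilon$, reduce $\tau$ so that $\tau L\le r$, and put $\gamma=3w$. Theorem 3.3 then shows that for each $\bar x\in C\setminus Z$ there are $\tau,\gamma>0$ with

$$\max\{\bar t,\ \bar\sigma,\ |\hat x^k-\bar x|\}\le\tau\quad\Longrightarrow\quad V^k>\gamma.\tag{13}$$

### 4.1. Fixed parameters

**Theorem 4.2 (Approximate criticality).** *Let $f$ be locally Lipschitz. For each $\eta>0$ there is $\tau>0$, depending only on $f,C,L,\bar\varepsilon$ and $\eta$, such that the following hold whenever $\bar t,\bar\sigma,\varepsilon_V\le\tau$.*

(i) *If $\varepsilon_V>0$, the method stops at a point within distance $\eta$ of $Z$.*

(ii) *If $\varepsilon_V=0$, every accumulation point of the centers is within distance $\eta$ of $Z$.*

*Proof.* Cover the compact set $K=\{x\in C:\operatorname{dist}(x,Z)\ge\eta\}$ by finitely many of the balls in (13). Let $\tau$ be the least of their radii and their constants $\gamma$. Then $V^k>\tau$ whenever $\hat x^k\in K$. By Proposition 3.2, the returned center, the last center, or all sufficiently late centers, as the case may be, lie outside $K$. □

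No relation between $\bar\sigma$ and $\bar t$ is required. The value error may greatly exceed the decrease predicted at the first iteration at a center.

### 4.2. Vanishing parameters

**Theorem 4.3 (Convergence).** *Let $f$ be locally Lipschitz. Run the method repeatedly, with fixed $m$ and $\bar\varepsilon$, starting each run at the previous output. Suppose that the parameters of run $i$ satisfy*

$$\bar t_i\to0,\qquad0<\varepsilon_{V,i}\to0,\qquad\sum_i\bar\sigma_i<\infty.$$

*Then every accumulation point of the sequence of all centers belongs to $Z$. In particular, for semismooth $f$ and an exact oracle, every accumulation point is critical.*

*Proof.* Every run is finite. Let $z_i$ be the output of run $i$. The decrease of $\hat f$ during that run is nonnegative and at most $f(z_{i-1})-f(z_i)+2\bar\sigma_i$. These decreases are therefore summable.

Suppose $\bar x\notin Z$ is an accumulation point, and take $\tau,\gamma$ from (13). For large $i$, run $i$ cannot stop at a center in $B_\tau(\bar x)$. Each serious step from such a center decreases $\hat f$ by at least

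$$m\delta^k\ge\tfrac m2t^k(V^k)^2\ge\tfrac{m\gamma}2|x^{k+1}-\hat x^k|.$$

Infinitely many runs have a center in $B_{\tau/2}(\bar x)$. Each sufficiently late one must then leave $B_\tau(\bar x)$, and so decreases $\hat f$ by at least $m\gamma\tau/4$. This contradicts summability. □

## 5. DEFINABLE FUNCTIONS

In this section $f$ is locally Lipschitz and definable in an o-minimal structure on the real field. Semialgebraic functions are the basic example. We use definable choice, the monotonicity theorem and uniform finiteness [DM96]. We also use the following chain rule [DDKL20, Theorem 5.8]: along any absolutely continuous curve $y(\cdot)$, for almost every $r$,

$$(f\circ y)'(r)=\langle g,y'(r)\rangle\qquad\text{for all }g\in\partial f(y(r)).\tag{14}$$

Such functions are semismooth [BDL09]. The next proposition bounds the logarithmic measure of the scales with large overshoot, uniformly in the center. It is in the spirit of quantitative differentiation [Che12].

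**Proposition 5.1 (Uniform integral bound).** *There is $A>0$ such that*

$$\int_0^\infty\frac{e(x,r)}{r^2}\,dr\le A\qquad\text{for all }x\in C.$$

*Proof.* Enlarging $C$ can only increase $e$. We may thus assume that $C$ is a ball, on which the subgradients are bounded by some $\Lambda>0$.

The graph of $\partial f$ is definable, so there is a definable selection $(y(x,r),g(x,r))$ of maximizers in Definition 1.1. Set

$$u:=(y-x)/r,\qquad\chi:=(f(y)-f(x))/r.$$

Then $|u|\le1$ and $|\chi|\le\Lambda$. There is $N$, independent of $x$, such that $(0,\infty)$ splits into finitely many points and at most $N$ intervals on which $\chi$ and all coordinates of $u$ are $\mathscr C^1$ and monotone in $r$. Hence

$$\int_0^\infty|u'|\,dr\le2nN,\qquad\int_0^\infty|\chi'|\,dr\le2\Lambda N.$$

On these intervals, differentiate $r\chi=f(x+ru)-f(x)$ using (14). Almost everywhere, $\chi+r\chi'=\langle g,u+ru'\rangle$, and therefore

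$$e(x,r)=r\big(\chi-\langle g,u\rangle\big)=r^2\big(\langle g,u'\rangle-\chi'\big).$$

The claim follows with $A=2(n+1)N\Lambda$. □

**Theorem 5.2 (Linear Goldstein radius).** *For $\eta>0$, put*

$$\Delta:=10^4\exp(2\cdot10^4A/\eta)\,\max\{\bar tL,\ \bar\sigma/\eta\}.$$

*If $V^k\le3\bar\varepsilon+9\eta$, then $\Theta_\Delta(\hat x^k)\le4\bar\varepsilon+9\eta$. When $\varepsilon_V=0$, the same bound holds at every accumulation point of the centers.*

*Proof.* Let $r_1=\max\{\bar tL,\bar\sigma/\eta\}$. The interval $[10^4r_1,\Delta]$ has measure $2\cdot10^4A/\eta$ with respect to $ds/s$. By Proposition 5.1, it contains a point $s^*$ with $e(\hat x^k,s^*)\le10^{-4}\eta s^*$.

Put $r=10^{-4}s^*$. For $s\in[r,10^4r]$, we have $e(\hat x^k,s)\le\eta r\le\eta s$ and $2\bar\sigma\le2\eta s$. Thus (8) holds with $w=\bar\varepsilon+3\eta$, and Theorem 3.3 applies. The last assertion follows from Proposition 3.2 and lower semicontinuity. □

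For semialgebraic data we also obtain a Hölder estimate, analogous to that of [BLMP24] for the subgradient method.

**Corollary 5.3.** *Let $f$ and $C$ be semialgebraic, and fix $L$ valid for all $\bar\varepsilon\le1$. There are $c,a>0$ such that, for all sufficiently small $\tau$, the inequalities $\bar t,\bar\sigma,\bar\varepsilon,V^k\le\tau$ imply that $\hat x^k$ is within distance $c\tau^a$ of a critical point.*

*Proof.* Let $S_\tau$ consist of the points $x\in C$ such that $\Theta_{10^4r}(x)\le3w+\tau$ whenever $r\ge\tau L$, $w\ge\tau$, and $e(x,s)+2\tau+\tau s\le ws$ on $[r,10^4r]$. By Theorem 3.3, $\hat x^k\in S_\tau$.

This family of nonempty sets is semialgebraic. So is the supremum $d(\tau)$ of the distances from points of $S_\tau$ to the critical set.

If $\bar x$ is not critical, apply Lemma 4.1 with $0<\varepsilon<\Theta_0(\bar x)/4$. It gives a neighborhood of $\bar x$ that misses $S_\tau$ for all small $\tau$. By compactness, $d(\tau)\to0$ as $\tau\downarrow0$. A semialgebraic function with this property is $O(\tau^a)$ for some $a>0$. □

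## 6. LIMITATIONS OF THE METHOD

Throughout this section the oracle is exact and $t_{\min}=\bar t=t$.

**Example 6.1 (Fixed parameters do not give criticality).** Let $f(x)=x(1+x/t)^2$, $C=[-2t,t]$ and $x^1=0$. The first trial point is $-t$. It gives a null step and the zero cut. The next trial point is $0$, so $V^2=0$ although $f'(0)=1$.

If the stopping test is disabled, a serious step of length zero follows. The pruning rule of [HSS12, Section 6.4] then leaves only the cut at $0$, and the two iterations repeat forever.

**Example 6.2 (The linear order in Theorem 5.2 is optimal).** Let $f(x)=\min\{2|x_1|+x_2,\,0\}$, $C=[-1,1]^2$ and $t\le1/2$. Start at $\hat x=(t/4,-t)$, where $f(\hat x)=-t/2$. The trial point $(-7t/4,-2t)$ gives a null step and the zero cut.

From then on $\varphi^k<0$, so the center never moves. Yet every subgradient on $B_{t/5}(\hat x)$ has second coordinate $1$, and hence $\Theta_{t/5}(\hat x)\ge1$.

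We now show that the term $3\omega$ cannot be removed from Theorem 4.2 under the regularity assumption of [HSS12].

**Theorem 6.3 (Regularity is not enough).** *Let $m\in(0,1)$ and $C=[-2,1]$. There is a regular Lipschitz function $f:\mathbb R\to\mathbb R$, of class $\mathscr C^1$ away from $0$, with the following properties.*

(i) *All subgradients of $f$ on $[-1/5,1]$ are at least $1$.*

(ii) *For every $t\le m/300$ there is a starting point in $(-t,0)$ from which the method makes no serious step.*

*Assertion (ii) holds for every bundle update that retains the newest cut, even without the rest of (M2).*

*Proof.* **The function.** Put $\beta=30/m$, $B=11\beta$ and $\lambda=1/(10B)<10^{-3}$. For $i\ge1$, let $I_i$ be the closed interval with midpoint $-10^{-i}$ and half-length $\lambda10^{-i}/i$.

Define $p$ on $[-1/5,0)$ to be $1$ outside these intervals. On each $I_i$, let $p$ rise linearly from $1$ to $B$ at the midpoint and return linearly to $1$. Set

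$$f(x)=Bx\quad(x\ge0),\qquad f(x)=-\int_x^0p\quad(-1/5\le x<0).$$

Extend $f$ so that it is $\mathscr C^1$ on $(-\infty,0)$ and zero on $(-\infty,-1/2]$.

The peak on $I_i$ adds area at most $10^{-i-1}/i$. Hence $|x|\le-f(x)\le2|x|$ on $[-1/5,0]$, and the left derivative at $0$ is $1$. The right derivative is $B$, and $\partial f(0)=[1,B]$. Thus $f$ is regular and (i) holds.

**The starting point.** Choose $N\ge1$ with $a:=10^{-N}/t\in[\beta,10\beta)$, and then $M>N$ with $I_M\subset[-\lambda10^{-N},0)\subset(-t,0)$. Let $q_i:[1,B]\to I_i$ invert $p$ on the left half of $I_i$.

For $x\in I_M$, set $y_0=-1$ and define, for $i=0,\dots,N$,

$$a_i:=10^ia\,(x-y_i),\qquad y_{i+1}:=\begin{cases}q_{i+1}(a_i),&i<N,\\ q_M(a_N),&i=N.\end{cases}$$

Inductively $a_i/a\in[1-2\lambda,1+\lambda]$, so $a_i\in[1,B]$ and the recursion is well defined. The map $x\mapsto y_{N+1}$ is continuous from $I_M$ to itself. We start the method at a fixed point $x$ of this map. With $t_i:=10^{N-i}t$, we have

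$$f'(y_{i+1})=a_i,\qquad y_i=x-t_ia_i\qquad(0\le i\le N).$$

Write the cut at $y_{i+1}$ as $y\mapsto f(x)+h_{i+1}+a_i(y-x)$. Then $h_{N+1}=0$. For $1\le i\le N$, we have $0\le f(x)-f(y_i)\le2.1\cdot10^{-i}$. Since $a\ge30$,

$$h_i=a_{i-1}(x-y_i)-\big(f(x)-f(y_i)\big)\in[0.9,\,1.1]\cdot10^{-i}a.$$

**The iterations.** We may assume that the method does not stop, since stopping leaves the center at $x$. Suppose the prox-parameter is $t_i$, and the cuts generated so far are those at $y_{N+1},\dots,y_{i+1}$. This holds initially, with $i=N$.

At $y_i$, the value of any earlier cut minus that of the newest cut is at most

$$(0.011-0.09+0.005)\,10^{-i}a<0.$$

The model dominates the newest cut and agrees with it at $y_i$. Therefore the trial point is $y_i$, with $V=a_i$ and $E=-h_{i+1}$.

Since $t_ia_i^2\ge0.99\cdot10^{-i}a$ and $h_{i+1}\le0.11\cdot10^{-i}a$, we have $\varphi>0$ and

$$m\delta\ge0.8\,m\,10^{-i}a\ge24\cdot10^{-i}>f(x)-f(y_i).$$

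So the step is null.

If $i\ge1$, the new cut gives, at the next iteration,

$$\varphi\le\tfrac12t_ia_{i-1}^2-h_i\le(0.51-0.9)\,10^{-i}a<0.$$

Attenuation raises the prox-parameter to $t_{i-1}$, and the induction continues.

If $i=0$, the new cut is identically zero, whereas $f(x)<0$. Every later iteration is then an attenuation step. □

## 7. CONCLUDING REMARKS

Noise attenuation was designed for oracle errors in convex problems. With resets at serious steps and the bundle conditions (M1)–(M2), it also handles nonconvexity, by moving outward to a range of scales on which the cuts are reliable. Semismoothness supplies such a range near every point, whereas regularity does not.

Our numerical constants have not been optimized. In particular, we have not determined the smallest factor that can replace $4$ in Theorem 4.2 for this method.
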